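# How Far Ahead Can a Pattern Be Learned? Natural Representations of Stationary Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jackson, Kalai and Smorodinsky call a Bayesian representation natural if its components are learnable and sufficient for prediction. For a stationary process, the passage of time turns the components of the tail-field representation into a dynamical system, the 'pattern' of the process. We ask which patterns can be learned from finite-valued data by an observer who, after $t$ periods, must forecast up to $h(t)$ periods ahead. For learning in mean we give a necessary and sufficient condition, valid for every pattern and every horizon: the convergence of a series built from the slow entropy of the pattern. A bounded horizon admits every pattern, while any unbounded horizon excludes the generic one. For almost sure learning we identify the critical polynomial horizon. At the infinite horizon of the original definition, the possible patterns are exactly those with discrete spectrum, and the component probabilities are almost periodic in time. Asymptotic reverse-mixing therefore does not guarantee a natural representation.

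## 1 Introduction

A Bayesian representation $\mu=\int\mu_\theta\,d\lambda(\theta)$ splits the uncertainty about a process into a type $\theta$ and the randomness that remains once the type is known. Jackson, Kalai and Smorodinsky (1999), henceforth JKS, single out representations with two properties. The type should leave nothing more to be learned about the distant future, and an observer should eventually forecast as if she knew the type. They show that these requirements point to the tail field.

This leaves open what such types can look like. In de Finetti's theorem a type is a constant, the bias of a coin. For a general stationary process it may also be the phase of a cycle, or the state of a much more complicated deterministic system. This paper determines which of these can be learned. The answer depends on how far ahead the observer has to forecast, as a simple case shows.

**Example 1:** Given a frequency $\alpha$ and a phase $\varphi$, coins are tossed independently, and the probability of heads at date $n$ is
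$$p_n=\tfrac12+\tfrac14\cos 2\pi(\varphi+n\alpha).$$
The phase is uniform on the circle $\mathbb R/\mathbb Z$, so the process is stationary. If $\alpha$ is known, a good estimate of $\varphi$ gives good forecasts for all future dates at once. Suppose instead that $\alpha$ is uniform on $(0,1/2)$ and independent of $\varphi$. The observer still learns to forecast the next toss. But any uncertainty about $\alpha$ is magnified by time, and her forecast for a remote date is close to $1/2$ however long she has watched.

*Patterns.* In Example 1, waiting one period changes the type from $(\alpha,\varphi)$ to $(\alpha,\varphi+\alpha)$. In the same way, time acts on the tail field of any stationary process. We call the resulting dynamical system the pattern of the process, borrowing a word that JKS use informally. Ergodic theorists know it as the Pinsker factor.

*Horizons.* An observer with horizon $h$ must forecast, after $t$ periods, the events that begin within the next $h(t)$ periods. Bounded horizons correspond to the merging of Kalai and Lehrer (1994), and the definition of JKS is the case $h\equiv\infty$. A pattern attains $h$ if some finite-state process with that pattern can be learned at horizon $h$. Since we allow the most informative data, a failure to attain $h$ is a property of the pattern itself.

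*Our Main Results.* Let $\Phi(n)$ be the amount of information needed to describe $n$ periods of the pattern approximately. When $h(t)\ge t$, Theorem 1 says that $h$ is attained in mean if and only if
$$\sum_k 2^{-k}\,\Phi\big(h(2^k)\big)<\infty .$$
For slower horizons a similar test holds along a sparser sequence of dates. It follows that no unbounded horizon, however slowly it grows, is attained by all patterns. For the pattern of Example 1 the test reads $\sum_t t^{-2}\log h(t)<\infty$. So suitable data let one see about $\exp(t/\log^2t)$ periods ahead, while no stationary finite-valued data let one see $\exp(t/\log t)$ periods ahead.

Theorem 2 treats almost sure learning. Theorem 3 settles the infinite horizon, where the only patterns that can be learned are constants and cycles whose frequencies come from a fixed countable list.

The reason for the test is as follows. If two disjoint stretches of history both reveal the same part of the pattern, they must share information. A finite-state process has only a bounded amount of such redundancy to divide among all time scales. Conversely, any summable demand for redundancy can be met by a stationary signal.

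*Relationship to Earlier Work.* The closest result on learning is due to Al-Najjar and Shmaya (2014). They prove that the tail-field representation of every stationary finite-state process is learnable at bounded horizons along a set of dates of density one, and that the exceptional dates cannot be removed. Kalikow, Katznelson and Weiss (1992) use independent noise to extend any system of zero entropy to a finite-state process whose one-step predictions converge uniformly (see also Kalikow (2011)). Our construction uses noise in the same spirit. These results concern the near future, and they place no restriction on the pattern.

The quantity $\Phi$ is due to Katok and Thouvenot (1997) and Ferenczi (1997), and is surveyed by Kanigowski, Katok and Wei (2020). Ferenczi showed that, among ergodic systems, it is bounded exactly for rotations of compact groups. To our knowledge it has not been tied to attainable forecast horizons. Sending messages in layers, each recoverable from a given amount of data, is the idea of priority encoding (Albanese et al. (1996)).

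## 2 Definitions

A *process* is a stationary sequence $X=(X_n)_{n\in\mathbb Z}$ with values in a finite set $S$. Ergodicity is not assumed. Write $X_a^b=(X_a,\dots,X_b)$, let $\mu$ be the law of $X_1^\infty$, and let $\mathcal F_t=\sigma(X_1^t)$. For a finite word $w$, let $[w]_n$ be the event that $w$ occurs starting at date $n$. Entropy and mutual information are denoted by $H$ and $I$, and logarithms are natural.

### Representations

A *representation* $\mu=\int\mu_\theta\,d\lambda(\theta)$ consists of a prior $\lambda$ and a measurable family of laws $\mu_\theta$ that average to $\mu$. It determines a joint law of the type and the observations. It is *sufficient for prediction* if, for $\lambda$-a.e. $\theta$ and every $t$,
$$\lim_n\ \sup_{A\in\sigma(X_n^\infty)}|\mu_\theta(A|\mathcal F_t)-\mu_\theta(A)|=0\qquad\mu_\theta\text{-a.s.}$$

### Learnability at a Horizon

A *horizon* is a nondecreasing function $h:\{1,2,\dots\}\to\{1,2,\dots\}\cup\{\infty\}$. Dates are always finite, even when their upper bound is $\infty$. Put
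$$e_{t,n}(w)=\big|\mu([w]_{t+n}|\mathcal F_t)-\mu_\theta([w]_{t+n}|\mathcal F_t)\big| .$$

**Definition:** A representation is *$h$-learnable* if, for every word $w$,
$$\sup_{1\le n\le h(t)}e_{t,n}(w)\to0\quad\text{almost surely.}$$
It is *$h$-learnable in mean* if $\sup_{1\le n\le h(t)}\mathbb E\,e_{t,n}(w)\to0$ for every $w$. A process has either property if some representation that is sufficient for prediction has it.

The first property implies the second. A process is $\infty$-learnable exactly when it has a natural representation in the sense of JKS.

### Patterns

A *system* $\mathcal Z=(Z,\zeta,T)$ is an invertible measure-preserving map $T$ of a standard probability space $(Z,\zeta)$. It has *discrete spectrum* if the eigenfunctions of $f\mapsto f\circ T$ span $L^2(\zeta)$.

Let $\Pi=\bigcap_n\sigma(X_n^\infty)$ be the tail field. Modulo null sets, $\Pi$ equals the remote past $\bigcap_n\sigma(X_{-\infty}^{-n})$, and it is the largest factor of $X$ with zero entropy (Rokhlin and Sinai (1961)). Thus $\Pi$ is generated by a random point $z$ of a system $\mathcal Z$ of zero entropy, and shifting $X$ replaces $z$ by $Tz$.

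The conditional laws $\mu_z$ form the *tail-field representation*. It is always sufficient for prediction (JKS, Theorem 1). As Al-Najjar and Shmaya point out, this rests on a result of Berti and Rigo (2007).

**Definition:** The system $\mathcal Z$ is the *pattern* of $X$. A system *attains $h$ (in mean)* if it is isomorphic to the pattern of a process that is $h$-learnable (in mean).

### Complexity

An *observable* is a measurable map $y:Z\to\{0,1\}$, and we write $y_n=y(T^nz)$. Let $d$ denote the fraction of places in which two words of equal length differ. Define
$$\Phi_{y,\epsilon}(n)=\log\min\big\{|C|:\ C\subset\{0,1\}^n,\ \mathbb E\,d(y_1^n,C)\le\epsilon\big\},\qquad \Phi_{y,\epsilon}(\infty)=\sup_n\Phi_{y,\epsilon}(n).$$
Up to a change of $\epsilon$, this is the logarithm of the covering number used to define slow entropy.

Almost sure learning calls for descriptions that are accurate at every date. A *compact model* of a system is an isomorphic copy in which $(Z,\rho)$ is a compact metric space and $T$ is a homeomorphism. In such a model, let $N(A,n,\epsilon)$ be the least number of sets needed to cover $A\subset Z$, each having diameter at most $\epsilon$ in the metric
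$$\rho_n(x,x')=\sup_{0\le i\le n}\rho(T^ix,T^ix').$$

## 3 The Main Theorems

A horizon determines a sequence of time scales:
$$t_0=1,\qquad t_{k+1}=\min\{t\ge 2t_k:\ h(t)\ge 2t_k\},\qquad n_k=\max\{t_k,h(t_k)\}.$$
The sequence terminates if and only if $h$ is bounded. If $h(t)\ge t$, then $t_k=2^k$ and $n_k=h(2^k)$. If $h(t)=\lceil\sqrt t\,\rceil$, then $t_{k+1}$ is about $4t_k^2$ and $n_k=t_k$.

**Theorem 1:** *Let $\mathcal Z$ be a system of zero entropy and $h$ a horizon. The following are equivalent.*

*(i) $\mathcal Z$ attains $h$ in mean.*

*(ii) $\mathcal Z$ is a factor of a system that attains $h$ in mean.*

*(iii) For every observable $y$ and every $\epsilon>0$,*
$$\sum_k\frac{\Phi_{y,\epsilon}(n_k)}{t_k}<\infty .$$

*When these hold, every process $X$ with pattern $\mathcal Z$ can be supplemented by a jointly stationary four-valued signal $W$, so that $(X,W)$ has the same pattern and is $h$-learnable in mean.*

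Condition (iii) is therefore also necessary for almost sure learning. The next result bounds that stronger notion from both sides.

**Theorem 2:** *(a) Suppose that $\mathcal Z$ has a compact model in which, for every $\epsilon>0$, some set $A$ with $\zeta(A)>1-\epsilon$ satisfies*
$$\sum_k2^{-k}\log N\big(A,\,2^k+h(2^k),\,\epsilon\big)<\infty .$$
*Then $\mathcal Z$ attains $h$.*

*(b) Suppose that $h$ is finite-valued and $\mathcal Z$ attains $h$. Then $\mathcal Z$ has a compact model in which, for every $\epsilon>0$, some set $A$ with $\zeta(A)>1-\epsilon$ satisfies*
$$\log N\big(A,\,t+h(t),\,\epsilon\big)=O\big(t\log(1+h(t))\big).$$

At the infinite horizon the two notions admit the same patterns. Call a sequence *almost periodic with frequencies in* $\Lambda$ if it is a uniform limit of finite sums $\sum_j c_je^{2\pi in\alpha_j}$ with $\alpha_j\in\Lambda$.

**Theorem 3:** *(a) A process is $\infty$-learnable in mean if and only if its pattern has discrete spectrum.*

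*(b) A system is the pattern of a process with a natural representation if and only if it has discrete spectrum.*

*(c) If a process has a natural representation, there is a nonrandom countable set $\Lambda$ such that, for almost every $z$ and every word $w$, the sequence $n\mapsto\mu_z([w]_n)$ is almost periodic with frequencies in $\Lambda$.*

Part (c) may be compared with de Finetti's theorem, where these sequences are constant. Part (b) shows, for instance, that a weakly mixing process has a natural representation only if its tail field is trivial.

### Consequences for Particular Horizons

**Corollary 1:** *If $h$ is bounded, every process is $h$-learnable in mean. If $h$ is unbounded, there is a residual set of stationary binary laws, in the weak topology, for which $X$ is ergodic, has zero entropy, and admits no jointly stationary finite-valued $W$ making $(X,W)$ $h$-learnable in mean.*

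Let $D$ be the infimum of the $c>0$ such that $\Phi_{y,\epsilon}(n)=O(n^c)$ for all $y$ and $\epsilon$. This is an upper entropy dimension in the sense of Ferenczi and Park (2007). Let $D^*$ be the infimum of the $c>0$ for which some compact model has, for every $\epsilon$, a set $A$ with $\zeta(A)>1-\epsilon$ and $\log N(A,n,\epsilon)=O(n^c)$.

**Corollary 2:** *Let $h(t)=\lceil t^a\rceil$ with $a\ge1$. A system of zero entropy attains $h$ in mean if $aD<1$, and does not if $aD>1$. It attains $h$ if $aD^*<1$, and does not if $aD^*>1$.*

**Corollary 3:** *Let $h(t)\ge t$. The pattern of Example 1 with unknown frequency attains $h$, in either sense, if and only if $\sum_t t^{-2}\log h(t)<\infty$.*

## 4 Discussion of Learnability

JKS call $\mu$ *asymptotically reverse-mixing* if, almost surely,
$$\lim_t\ \limsup_n\ \limsup_\ell\ \max_{a\in S}\big|\mu(X_{t+1}=a|\mathcal F_t)-\mu(X_{t+1}=a|\mathcal F_t\vee\sigma(X_n^{n+\ell}))\big|=0 .$$
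Their Theorem 2 states that this is equivalent to learnability of the tail-field representation. (We use the numbering of the May 1998 discussion paper.) Their argument shows that it is equivalent to the merging of one-step forecasts. The passage to all future dates relies on their Lemma 1, which asserts that the two kinds of merging coincide. Example 1 shows that they do not.

**Proposition 1:** *The process of Example 1 with unknown frequency is asymptotically reverse-mixing, and its one-step forecasts merge almost surely with those of the tail-field components. It has no natural representation.*

So that lemma, and the 'if' part of that theorem, fail under the stated definition of merging. The theorem is correct when learnability is read in the one-step sense. Theorem 3 shows how much more the stated definition demands.

## 5 Additional Remarks

Theorem 1 concerns the best data that could accompany a pattern. A particular process may reveal its pattern more slowly, and the theorem then says how far the horizon can be extended by publishing one more indicator. At the two extremes no indicator is needed for learning in mean, by Corollary 1 and Theorem 3(a).

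The restriction to finitely many states matters, since a single real-valued observation could reveal $z$ outright. The number of states does not matter once it is at least four.

For almost sure learning at finite horizons, the conditions in Theorem 2(a) and 2(b) do not coincide. They determine the critical exponent in Corollary 2, but we do not have an exact test comparable to Theorem 1.

## Appendix: Proofs

Inclusions between $\sigma$-fields are understood modulo null sets. We use the following result several times.

**Theorem A** (Blackwell and Dubins (1962), Theorem 2): *If $Y_t$ are uniformly bounded, $Y_t\to0$ a.s., and $\mathcal H_t$ is a nondecreasing sequence of $\sigma$-fields, then $\mathbb E(Y_t|\mathcal H_t)\to0$ a.s.*

We also need the inequality
$$\Phi_{y,2\epsilon}(m)\le j\,\Phi_{y,\epsilon}(n)\qquad\text{whenever } m\le jn,\ \ j\in\{1,2,\dots\}. \tag{1}$$
This is immediate for $n=\infty$. For finite $n$, concatenate $j$ codes of length $n$. Disjoint blocks of length $m$ fill at least half of $[1,jn]$, so on one of them the expected fraction of errors is at most $2\epsilon$. Restrict the code to that block.

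**Lemma 1:** *A process is $h$-learnable (in mean) if and only if its tail-field representation is.*

**Proof:** Only necessity needs proof. Take a representation that is sufficient for prediction. For $B\in\Pi$ we have $\mu_\theta(B|\mathcal F_t)=\mu_\theta(B)$ for all $t$, so $1_B=\mu_\theta(B)$ a.s. by martingale convergence. Hence $\Pi\subset\sigma(\theta)$, and
$$\mu_z(A|\mathcal F_t)-\mu(A|\mathcal F_t)=\mathbb E\big(\mu_\theta(A|\mathcal F_t)-\mu(A|\mathcal F_t)\,\big|\,\mathcal F_t\vee\Pi\big).$$
Jensen's inequality gives the statement in mean. Theorem A, applied to $\sup_{n\le h(t)}e_{t,n}(w)$, gives the almost sure statement. ∎

Let $\operatorname{err}(\xi|Y)$ be the least probability of error in guessing $\xi$ from $Y$. For an observable $y$ of the pattern, put
$$\gamma_y(t)=\sup_{1\le n\le h(t)}\operatorname{err}(y_n|X_{1-t}^0).$$

**Lemma 2:** *A process is $h$-learnable in mean if and only if $\gamma_y(t)\to0$ for every observable $y$.*

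**Proof:** Let $P_t$, $Q_t$ and $P_\infty$ be the conditional expectations given $\sigma(X_{1-t}^0)$, $\sigma(X_{1-t}^0)\vee\Pi$ and $\sigma(X_{-\infty}^0)$. For $f\in L^2$ let $f_n$ be its shift by $n$ periods. The functions $f$ with
$$\sup_{1\le n\le h(t)}\|(Q_t-P_t)f_n\|_2\to0 \tag{2}$$
form a closed subspace. By stationarity and Lemma 1, learnability in mean says that this subspace contains every $1_{[w]_0}$. For an observable, $Q_ty_n=y_n$, and $\|y_n-P_ty_n\|_2^2$ lies between one half of $\operatorname{err}(y_n|X_{1-t}^0)$ and all of it. So the condition of the lemma says that the subspace contains $L^2(\Pi)$.

The first statement implies the second, because $\Pi\subset\sigma(X_0^\infty)$. Conversely, let $f=1_{[w]_0}$ and $g=\mathbb E(f|\Pi)$. Since $\Pi$ is the remote past,
$$\|(Q_t-P_t)f_n\|_2\le\|(Q_t-P_t)g_n\|_2+\|P_\infty(f_n-g_n)\|_2 .$$
The last term equals $\|\mathbb E(f|X_{-\infty}^{-n})-g\|_2$, which tends to $0$ as $n\to\infty$. For each fixed $n$, both $Q_tf_n$ and $P_tf_n$ tend to $P_\infty f_n$. These facts give (2) for $f$. ∎

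The next two lemmas yield the necessity of the test.

**Lemma 3:** *Let $0<\epsilon<1$. Suppose that finite-valued random variables $Y$ and $Y'$ each determine a guess of $y_1^n$ at expected distance at most $\delta=\epsilon^2/256$. Then*
$$\Phi_{y,\epsilon}(n)\le\log4+\frac{16}{\epsilon}\,I(Y;Y').$$

**Proof:** Call the guesses $a(Y)$ and $a'(Y')$, and write $I=I(Y;Y')$. For a value $v$ of $Y$, let $B_v$ be the closed ball of radius $\epsilon/8$ about $a(v)$. Let $D_v$ be the relative entropy of the law of $Y'$ given $Y=v$ with respect to the law of $Y'$, so that $\mathbb E D_Y=I$. Call $v$ *good* if
$$\mathbb P(a'\in B_v|Y=v)\ge\tfrac12\qquad\text{and}\qquad D_v\le 8I/\epsilon .$$
Since $\mathbb E\,d(a,a')\le2\delta$, Markov's inequality shows that $Y$ fails to be good with probability at most $32\delta/\epsilon+\epsilon/8=\epsilon/4$.

For good $v$, the data processing inequality gives
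$$D_v\ge\tfrac12\log\frac1{\mathbb P(a'\in B_v)}-\log2 ,$$
so $\mathbb P(a'\in B_v)\ge\frac14e^{-16I/\epsilon}$. A maximal disjoint family of such balls therefore has at most $4e^{16I/\epsilon}$ members. Let $C$ be the set of their centers. For every good $v$, the word $a(v)$ is within $\epsilon/4$ of $C$. Hence $\mathbb E\,d(y_1^n,C)\le\delta+\epsilon/4+\epsilon/4\le\epsilon$. ∎

**Lemma 4:** *If $t_{k+1}\ge2t_k$ for all $k\ge 0$, then*
$$\sum_k\frac{I\big(X_{1-t_{k+1}}^0;X_1^{t_k}\big)}{t_k}\le4\log|S| .$$

**Proof:** We use the standard increments of conditional entropy (see Crutchfield and Feldman (2003)). Let $r(i)=H(X_{i+1}|X_1^i)$ and $c_m=r(m-1)-r(m)$. Then $c_m\ge0$ and $\sum_{m\ge1}c_m\le\log|S|$. By the chain rule,
$$I(X_{1-a}^0;X_1^b)=\sum_{i=0}^{b-1}\big(r(i)-r(a+i)\big)\le\sum_{m<a+b}c_m\min\{m,b\}.$$
Take $a=t_{k+1}$ and $b=t_k$, so that $a+b\le t_{k+2}$. Divide by $t_k$ and collect the coefficient of $c_m$. The indices with $t_k\ge m$ contribute $\sum m/t_k\le2$. At most two indices satisfy $t_k<m<t_{k+2}$, and each contributes at most $1$. ∎

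For sufficiency, we first turn a description that is accurate on average into one that is accurate at each date separately.

**Lemma 5:** *For every $\eta>0$ there is an $\epsilon>0$ with the following property. If $L\le\infty$ and $\Phi_{y,\epsilon}(L)<\infty$, there is a set $J\subset[1,L]$ with $|J|\le4\Phi_{y,\epsilon}(L)/\eta$ and*
$$\operatorname{err}\big(y_i\,|\,(y_j)_{j\in J}\big)\le\eta\qquad\text{for all }1\le i\le L .$$

**Proof:** Let $H_2$ be the binary entropy function, and choose $\epsilon\le1/4$ with $H_2(2\epsilon)\le\eta/2$. Write $y_J=(y_j)_{j\in J}$. Starting from the empty set, keep adding to $J$ a date $i\in[1,L]$ with $H(y_i|y_J)>\eta$ as long as one exists. After $m$ steps, $H(y_J)\ge m\eta$.

Take $n=L$ if $L$ is finite, and otherwise any $n\ge\max J$. There is a guess of $y_1^{2n}$ with entropy at most $2\Phi_{y,\epsilon}(L)$ whose error probabilities $\pi_i$ satisfy $\sum_{i\le 2n}\pi_i\le2n\epsilon$. Averaging over $0\le s<n$ gives an $s$ with $\sum_{i\in J}\pi_{i+s}\le2\epsilon m$. By stationarity, Fano's inequality and concavity,
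$$m\eta\le H(y_{J+s})\le2\Phi_{y,\epsilon}(L)+mH_2(2\epsilon).$$
So the procedure stops with $m\le4\Phi_{y,\epsilon}(L)/\eta$. The bound on the error follows from $\min\{p,1-p\}\le H_2(p)$. ∎

We now build the signal. Let $z$ have law $\zeta$, let $(U_i)_{i\in\mathbb Z}$ be fair bits, and let $(R_i)_{i\in\mathbb Z}$ be uniform on $[-1,1]$, all independent. Given a measurable function $b$ with values in $[-1,1]$, put
$$b_i=b(T^iz,U_{-\infty}^i),\qquad V_i=\begin{cases}+1&\text{if }R_i\le b_i,\\-1&\text{otherwise,}\end{cases}\qquad W_i=(U_i,V_i). \tag{3}$$
Then $W$ is stationary. Given $(z,U)$, the $V_i$ are independent with means $b_i$.

**Lemma 6:** *Let $t_{k+1}\ge2t_k$ for all $k\ge0$, and let $M_k:Z\to\{1,\dots,K_k\}$ be measurable 'messages' with $\sum_k(\log K_k)/t_k<\infty$. There are a function $b$ and random dates $s_k\in[1,t_k]$, independent of $z$, such that*
$$\beta_k=\operatorname{err}\big((s_k,M_k(T^{s_k}z))\,\big|\,W_1^{t_k}\big)$$
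*is summable. In a compact model, $b$ can be taken continuous.*

**Proof:** Only large $k$ matter, and we discard finitely many as needed.

*Labels.* The numbers $a_k=(\log K_k+\sqrt{t_k})/t_k$ are summable. Choose $\delta_k\to0$ in $(0,1]$ with $\sum a_k\delta_k^{-3}<\infty$. Choose integers $\ell_k$ with
$$a_k\delta_k^{-3}\le q_k:=2^{-\ell_k}<2a_k\delta_k^{-3}.$$
Then $q_k\ge t_k^{-1/2}$ and $\ell_k\le\log t_k$, and we may assume $\sum q_k\le1$. By Kraft's inequality there are binary words $u_k$ of lengths $\ell_k$, none a prefix of another. Date $i$ has *label* $k$ if $(U_i,U_{i-1},\dots,U_{i-\ell_k+1})=u_k$. Each date has at most one label. At unlabeled dates set $b_i=0$.

*The signal at label $k$.* Drop the index $k$, and put $m=\lfloor t/3\rfloor$. We need a clock $c_i\in\{0,\dots,m-1\}$, given by a fixed function of finitely many of $U_i,U_{i-1},\dots$, with
$$\mathbb P(c_{i+1}\not\equiv c_i+1\bmod m)\le t^{-2}.$$
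To obtain one, take the time elapsed since the last completion of $r$ consecutive ones, reduce it modulo $m$, and replace it by $0$ if the elapsed time exceeds $r'$. Choose $r$ large and then $r'$ large.

Given a table of signs $\xi(a,c)$, with $1\le a\le K$ and $0\le c<m$, set
$$b_i=\delta\,\xi\big(M(T^{i-c_i}z),c_i\big)\qquad\text{at dates with label }k .$$
Let $s_k$ be the date in $[\ell,\ell+m)$ that is congruent to $\ell-c_\ell$ modulo $m$.

*Decoding.* For $s\in[\ell,\ell+m)$, let $J_s$ be the set of dates in $[s,s+m)$ with label $k$. These sets lie in $[1,t]$ and are determined by $U_1^t$. Accept the pair $(s,a)$ if
$$\sum_{i\in J_s}V_i\,\xi(a,i-s)>\delta|J_s|/2, \tag{4}$$
and guess an accepted pair if there is one.

Let $G$ be the event that the clock advances by one modulo $m$ at every step in $[1,t]$, and that $|J_s|\ge qm/2$ for every $s$. Within a residue class modulo $\ell$, dates receive label $k$ independently with probability $q$. Chernoff's bound therefore gives, for large $k$,
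$$\mathbb P(G^c)\le t^{-1}+t\ell\exp\big(-q\lfloor m/\ell\rfloor/8\big)\le2/t .$$

Fix $(z,U)$ in $G$, and draw the table as independent fair signs. The left side of (4) is
$$\sum_{i\in J_s}(V_i-b_i)\,\xi(a,i-s)\;+\;\delta\sum_{i\in J_s}\xi\big(M(T^{i-c_i}z),c_i\big)\,\xi(a,i-s).$$
By Hoeffding's inequality, the first sum exceeds $\delta|J_s|/4$ in absolute value with probability at most $2\exp(-\delta^2|J_s|/32)$.

For the true pair, the second sum equals $|J_s|$. For any other pair, each product involves two different entries of the table: the second arguments differ if $s\ne s_k$, and the first arguments differ if $s=s_k$. Moreover each entry occurs in at most two products, because $i\mapsto c_i$ and $i\mapsto i-s$ are injective on $J_s$. The second sum thus has mean zero, depends on at most $2|J_s|$ signs, and changes by at most $4$ when one sign is changed. By the bounded differences inequality (McDiarmid (1989)), it exceeds $|J_s|/4$ with probability at most $\exp(-|J_s|/256)$.

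So the true pair is the only one accepted, except with probability at most
$$3Km\exp(-\delta^2qm/512).$$
Since $\delta^2qm\ge(\log K+\sqrt t)/(4\delta)$ and $\delta\to0$, this is at most $1/t$ for large $k$. Hence some fixed table gives $\beta_k\le3/t_k$. The test (4) uses $V_i$ only at dates with label $k$, so the tables for different $k$ can be chosen separately.

*Continuity.* In a compact model, the theorems of Lusin and Tietze give continuous functions $f_c:Z\to[-1,1]$ that agree with $\xi(M(\cdot),c)$, for all $c$, outside a set of measure at most $t^{-2}$. Use $b_i=\delta f_{c_i}(T^{i-c_i}z)$ instead. This alters the data used in (4) with probability at most $2/t$. The contribution of label $k$ to $b$ is now continuous and bounded by $\delta_k$. Distinct labels have disjoint supports and $\delta_k\to0$, so their sum converges uniformly. ∎

Lemma 6 can carry countably many sequences of messages $(M_{j,k})_k$ at once, provided each satisfies its hypothesis. Choose a strictly increasing sequence $k(j)$ so that the $j$th series, summed from $k(j)$ on, is at most $2^{-j}$. Then send
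$$M_k=(M_{j,k}:\ k(j)\le k). \tag{5}$$

**Lemma 7:** *Suppose that in (3) the point $z$ is measurable with respect to $W_{-\infty}^0$. Then the tail field of $W$ is $\sigma(z)$. So is the tail field of $(X,W)$, if $X$ is a process independent of $(U,R)$ whose pattern is given by $z$.*

**Proof:** By stationarity $T^{-n}z$, and hence $z$, is measurable with respect to $W_{-\infty}^{-n}$. So $z$ is measurable with respect to the remote past.

For the reverse inclusion, let $\mathcal A_n=\sigma(z,X_{-\infty}^{-n})$, omitting $X$ in the first case, and let $\mathcal B_n=\sigma(U_i,R_i:i\le-n)$. The remote past is contained in $\bigcap_n(\mathcal A_n\vee\mathcal B_n)$. If $f$ is a bounded function of $(z,X)$ and $f'$ is a bounded function of $(U,R)$, then
$$\mathbb E(ff'|\mathcal A_n\vee\mathcal B_n)=\mathbb E(f|\mathcal A_n)\,\mathbb E(f'|\mathcal B_n)\to\mathbb E(f|z)\,\mathbb Ef' .$$
Such products span $L^2$, so the intersection is $\sigma(z)$. ∎

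**Proof of Theorem 1:** Clearly (i) implies (ii).

*(ii) implies (iii).* If $h$ is bounded, the series has finitely many terms, all finite. So let $h$ be unbounded. An observable $y$ of $\mathcal Z$ is also an observable of the pattern of a process $X$ that is $h$-learnable in mean. By Lemma 2, $\gamma=\gamma_y$ tends to $0$. Put
$$Y=X_{1-t_{k+1}}^0,\qquad Y'=X_1^{t_k}.$$
Since $n_k\le h(t_{k+1})$, each $y_i$ with $1\le i\le n_k$ can be guessed from $Y$ with error at most $\gamma(t_{k+1})$. It can be guessed from $Y'$ with error at most $\gamma(i-1)$ if $2\le i\le t_k$, and with error at most $\gamma(t_k)$ if $t_k<i\le n_k$.

Thus both guesses of $y_1^n$ have expected distance tending to $0$ as $k\to\infty$, uniformly over finite $n\in[t_k,n_k]$. Lemma 3 and (1) give, for all large $k$,
$$\Phi_{y,2\epsilon}(n_k)\le\log4+\frac{16}\epsilon\,I\big(X_{1-t_{k+1}}^0;X_1^{t_k}\big).$$
By (1) the earlier terms are finite as well. Divide by $t_k$ and apply Lemma 4.

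*(iii) implies (i) and the last assertion.* Let $y^{(1)},y^{(2)},\dots$ list a countable $L^1$-dense family of observables, each infinitely often. Let $\epsilon_j$ be given by Lemma 5 for $\eta=1/j$. We claim that there are scales $t_k$, with $t_{k+1}\ge 2t_k$, and lengths $L_k$ such that
$$L_k\ge t_k+h(t)\ \text{ for }t_k\le t<t_{k+1},\qquad\sum_k\frac{\Phi_{y^{(j)},\epsilon_j}(L_k)}{t_k}<\infty\ \text{ for every }j. \tag{6}$$

If $h$ is unbounded, keep the scales of Section 3 and put $L_k=t_k+h(t_{k+1}-1)$. When $t_{k+1}>2t_k$, minimality gives $h(t_{k+1}-1)<2t_k$, so $L_k\le3n_k$. When $t_{k+1}=2t_k$, we have $L_k\le2n_{k+1}$. In both cases (1) gives
$$\frac{\Phi_{y,2\epsilon}(L_k)}{t_k}\le3\,\frac{\Phi_{y,\epsilon}(n_k)}{t_k}+4\,\frac{\Phi_{y,\epsilon}(n_{k+1})}{t_{k+1}},$$
and (6) follows from (iii).

If $h$ is bounded, we use zero entropy. The words of probability at least $\exp(-H(y_1^n)/\epsilon)$ carry mass at least $1-\epsilon$, so $\Phi_{y,\epsilon}(n)\le H(y_1^n)/\epsilon=o(n)$. Hence (6) holds with $L_k=2t_k$ for any sufficiently sparse sequence with $t_0\ge\sup h$.

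Let $J_{j,k}\subset[1,L_k]$ be the set that Lemma 5 provides for $y^{(j)}$ and $\eta=1/j$. Define
$$M_{j,k}(x)=\big(y^{(j)}(T^ix)\big)_{i\in J_{j,k}}.$$
By (6) these messages can be combined as in (5) and sent by Lemma 6.

Let $k\ge k(j)$, $t_k\le t<t_{k+1}$ and $1\le n\le h(t)$. Then
$$y^{(j)}(T^{t_k+n}z)=y^{(j)}\big(T^i(T^{s_k}z)\big),\qquad\text{where } i=t_k+n-s_k\in[1,L_k].$$
Given $s_k$, the point $T^{s_k}z$ has law $\zeta$. So this value can be guessed from $W_1^{t_k}$ with error at most $1/j+\beta_k$. By stationarity,
$$\sup_{1\le n\le h(t)}\operatorname{err}\big(y^{(j)}_n\,|\,W_{1-t}^0\big)\le1/j+\beta_k .$$
Each member of the family is listed infinitely often, so the left side tends to $0$ as $t\to\infty$. By density the same holds for every observable.

In particular $z$ is measurable with respect to $W_{-\infty}^0$. By Lemma 7, both $W$ and $(X,W)$ have pattern $\mathcal Z$. By Lemma 2, both are $h$-learnable in mean. ∎

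**Proof of Theorem 2:** (a) Put $t_k=2^k$ and $L_k=t_{k+1}+h(t_{k+1})$. For each $j$ there are a set $A_j$ with $\zeta(A_j)>1-2^{-j}$ and covers $\mathcal C_{j,k}$ of $A_j$ by sets of $\rho_{L_k}$-diameter at most $2^{-j}$, such that $\sum_k(\log|\mathcal C_{j,k}|)/t_k<\infty$. Taking closures does not increase these diameters, so we may assume the covering sets are closed.

Let $M_{j,k}(x)$ be a pair $(s',B)$ with $1\le s'\le t_k$ and $T^{-s'}x\in B\in\mathcal C_{j,k}$. Take $s'$ as small as possible and then the first such $B$, and leave the message blank if there is no such pair. Combine these messages as in (5), and apply Lemma 6 with a continuous $b$. By the Borel–Cantelli lemma, almost surely $s=s_k$ and $M_k(T^sz)$ are decoded correctly for all large $k$.

Let the observer select the largest $j$ whose entry is a pair $(s',B)$ with $s'\le s$. She takes a fixed point $x$ of $B$ and sets $\hat z_k=T^{s'-s}x$, using an arbitrary point if there is no such $j$. When decoding is correct, $T^{s-s'}z\in B$, and so $\rho(T^n\hat z_k,T^nz)\le2^{-j}$ for $t_k\le n\le L_k$. Any $j$ with $z\in A_j$ and $k(j)\le k$ is eligible for selection, and almost every $z$ lies in infinitely many $A_j$. Therefore
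$$\sup_{t_k\le n\le L_k}\rho(T^n\hat z_k,T^nz)\to0\quad\text{a.s.} \tag{7}$$
Taking $n=t_k$ and using stationarity, we see that $z$ is a limit in probability of functions of $W_{-\infty}^0$. By Lemma 7 the pattern of $W$ is $\mathcal Z$.

Now let $\mu$ and $\mathcal F_t$ refer to $W$, and fix a word $w$. Let $F(x,u)$ be the probability of $[w]_0$ given $z=x$ and $U=u$. Since $b$ is continuous, $F$ is uniformly continuous on $Z\times\{0,1\}^{\mathbb Z}$. Writing $\tau$ for the shift of sequences, we have for $n>t$
$$\mathbb P([w]_n\,|\,z,U,W_1^t)=F(T^nz,\tau^nU).$$
Let $U^+$ be $U$ with its coordinates $i\le0$ set to zero. By (7), there are $\mathcal F_t\vee\sigma(z)$-measurable variables $\Delta_t\in[0,1]$, tending to $0$ a.s., such that
$$|F(T^nz,\tau^nU)-F(T^n\hat z_k,\tau^nU^+)|\le\Delta_t\qquad(t_k\le t<t_{k+1},\ \ t<n\le t+h(t)).$$
Given $z$ and $W_1^t$, the bits $U_{t+1},U_{t+2},\dots$ are still independent and fair. Hence
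$$\pi_{t,n}=\mathbb E\big(F(T^n\hat z_k,\tau^nU^+)\,\big|\,z,W_1^t\big)$$
is $\mathcal F_t$-measurable. It is within $\Delta_t$ of $\mu_z([w]_n|\mathcal F_t)$, and therefore within $\mathbb E(\Delta_t|\mathcal F_t)$ of $\mu([w]_n|\mathcal F_t)$. Theorem A shows that $W$ is $h$-learnable.

(b) Let $X$ be $h$-learnable with pattern $\mathcal Z$, and put $g_w(z)=\mathbb P([w]_0|z)$. By Lemma 1 the tail-field representation is $h$-learnable. Averaging its forecast errors given $z$, and using bounded convergence, gives
$$\sup_{1\le n\le h(t)}\Big|g_w(T^{t+n}z)-\sum_{x\in S^t}\mu_z(X_1^t=x)\,\mu\big([w]_{t+n}\,|\,X_1^t=x\big)\Big|\to0\quad\text{a.s.} \tag{8}$$
This holds for infinite horizons too.

The functions $g_w\circ T^i$ span a dense subspace of $L^2(\zeta)$. So the map $z\mapsto(g_w(T^iz))_{w,i}$ gives a compact model inside a countable product of unit intervals.

Given $\epsilon$, choose $r$ and $\eta>0$ so that two points are within $\epsilon$ whenever their coordinates with $|w|\le r$ and $|i|\le r$ agree to within $4\eta$. By Egorov's theorem, (8) holds uniformly for these words on a set $A$ with $\zeta(A)>1-\epsilon$. Put $t'=t+r$. It suffices to specify, to within $2\eta$, the coordinates with $|w|\le r$ and $-r\le i\le t'+h(t)$.

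Rounding the coordinates with $i\le t'$ gives $e^{O(t)}$ possibilities. For $z\in A$ and large $t$, the remaining coordinates are within $\eta$ of a convex combination of $|S|^{t'}$ fixed vectors, each with $O(h(t))$ entries in $[0,1]$. We use Maurey's sampling argument (Pisier (1981)). Sample the vectors independently according to the weights of the combination. Hoeffding's inequality and a union bound show that some average of $O(\log(1+h(t)))$ of them is within $\eta$ of the combination in every entry. The number of such averages is $\exp O(t\log(1+h(t)))$, as required. ∎

**Proof of Theorem 3:** (a) We use the classical fact that a system has discrete spectrum if and only if the orbit $\{y_n:n\ge1\}$ of every observable is totally bounded in $L^2$ (see Kushnirenko (1967)). By Lemma 2, the process is $\infty$-learnable in mean if and only if
$$\sup_{n\ge1}\|y_n-P_ty_n\|_2\to0\qquad\text{for every }y .$$
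If this holds, each orbit is totally bounded, because $P_t$ has finite rank. Conversely, the contractions $P_t$ converge strongly to the identity on $L^2(\Pi)$, and hence converge uniformly on totally bounded sets.

(b) Necessity follows from (a). Suppose that $\mathcal Z$ has discrete spectrum. The modulus of an eigenfunction is invariant, so by truncating and rescaling we obtain countably many eigenfunctions, bounded by $1$, that generate the $\sigma$-field. They give a compact model on a countable product of closed discs, in which $T$ rotates each disc. This map is an isometry for $\rho(x,x')=\sum_j2^{-j}|x_j-x'_j|$. Thus $N(Z,\infty,\epsilon)<\infty$, and Theorem 2(a) applies with $h\equiv\infty$.

(c) Fix $w$, and let $G(z)=(g_w(T^nz))_{n\ge1}\in\ell^\infty$. Let $\mathcal Y$ be the closed span of the finitely supported sequences and the countably many sequences $(\mu([w]_n|X_1^t=x))_{n\ge1}$. By (8), $G(z)\in\mathcal Y$ almost surely. Since $\mathcal Y$ is separable, the law $\nu$ of $G(z)$ is a Borel measure, and almost every $G(z)$ lies in its support.

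We have $G(Tz)=\tau G(z)$, and $\tau$ does not increase distances. So for $v$ in the support and $r>0$, the balls of radius $r$ satisfy
$$\nu\big(B(\tau^nv,r)\big)\ge\nu\big(B(v,r)\big)>0\qquad\text{for all }n .$$
Only boundedly many of these balls can be disjoint, so the orbit of $v$ is totally bounded. By the theorem of Fréchet (1941), a sequence whose shifts form a totally bounded subset of $\ell^\infty$ can be written as $v=v'+v''$, with $v'$ almost periodic and $v''_n\to0$.

By Poincaré recurrence, $\nu$-almost every $v$ is a norm limit of $\tau^{n_j}v$ for some $n_j\to\infty$. It is then the limit of $\tau^{n_j}v'$, and so is almost periodic. Finally, the almost periodic members of $\mathcal Y$ have a countable dense subset, so one countable set of frequencies serves for all of them. Take the union over $w$. ∎

**Proof of Corollary 1:** For bounded $h$, martingale convergence gives $\gamma_y(t)\to0$, and Lemma 2 applies.

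Let $h$ be unbounded. Ergodic laws of zero entropy are residual among stationary binary laws (Parthasarathy (1961), Sigmund (1971)). Such a process is its own pattern, and is a factor of the pattern of any $(X,W)$. By Theorem 1 it is enough to show that the series in (iii), for $y=X_0$, generically diverges for some $\epsilon$.

For finite $n$, the set of laws with $\Phi_{y,\epsilon}(n)\le c$ is a finite union of closed sets. So each term of the series is lower semicontinuous in the law, also when $n_k=\infty$, and the set where the series diverges is a $G_\delta$. We show that it is dense in the open set
$$O_\epsilon=\{3\epsilon<\mathbb P(X_0=1)<1-3\epsilon\}.$$
This suffices, since the union of the sets $O_{1/j}$ is dense.

Approximate a law in $O_\epsilon$ by concatenating independent copies of one of its long blocks, with a uniformly random phase. Given the phase, each coordinate differs from any specified symbol with probability at least $3\epsilon$. By Hoeffding's inequality there is a $\kappa>0$ with $\mathbb P(d(y_1^n,v)\le2\epsilon)\le e^{-\kappa n}$ for every word $v$ of length $n$. A code with expected distance at most $\epsilon$ covers half the mass within distance $2\epsilon$. Hence $\Phi_{y,\epsilon}(n)\ge\kappa n-\log2$, and the series diverges. ∎

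**Proof of Corollary 2:** Here $t_k=2^k$ and $n_k=h(2^k)$. If $aD<1$, the terms in Theorem 1(iii) decay geometrically. If $aD>1$, there are $c>1/a$, $y$ and $\epsilon$ with $\Phi_{y,2\epsilon}(n)\ge n^c$ for infinitely many $n$. When such an $n$ lies in $(n_{k-1},n_k]$, inequality (1) gives $\Phi_{y,\epsilon}(n_k)\ge2^{(k-1)ac}$. So the terms are unbounded.

If $aD^*<1$, Theorem 2(a) applies. If $h$ is attained, Theorem 2(b) gives $\log N(A,n,\epsilon)=O(n^{1/a}\log n)$, so $D^*\le1/a$. ∎

**Proof of Proposition 1:** Code heads as $1$ and tails as $0$. Hoeffding's inequality on a grid of mesh $t^{-2}$, followed by the Borel–Cantelli lemma, gives
$$\sup_\beta\Big|\sum_{n=1}^t(X_n-p_n)e^{-2\pi in\beta}\Big|=o(t)\quad\text{a.s.} \tag{9}$$
So, almost surely, $t^{-1}\sum_{n=1}^tX_ne^{-2\pi in\beta}$ tends to $e^{2\pi i\varphi}/8$ for $\beta=\alpha$, and to $0$ for all other $\beta\in(0,1/2)$. Thus $(\alpha,\varphi)$ is tail measurable. By Kolmogorov's zero-one law it generates the tail field.

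Let $\hat p$ be the least squares fit to $X_1^t$ among the sequences of Example 1 with frequency in $[0,1/2]$, and let $f=\hat p-p$. Then $f$ is a combination of four exponentials $e^{2\pi in\beta}$ with bounded coefficients. By (9),
$$\sum_{n=1}^tf_n^2\le2\sum_{n=1}^t(X_n-p_n)f_n=o(t).$$
For each $r$, the sequence $j\mapsto f_{t+1-jr}$ satisfies a linear recurrence of order four whose characteristic roots have modulus one. Hence
$$|f_{t+1}|\le6\sum_{j=1}^4|f_{t+1-jr}| .$$
Averaging over $1\le r\le t/4$ gives $f_{t+1}\to0$ a.s. Since $\hat p_{t+1}$ is $\mathcal F_t$-measurable, Theorem A gives $\mu(X_{t+1}=1|\mathcal F_t)-p_{t+1}\to0$ a.s. This is one-step merging.

The field $\mathcal F_t$ is finite. So by martingale convergence, first in $\ell$ and then in $n$, the second conditional probability in the definition of asymptotic reverse-mixing tends to $\mu_z(X_{t+1}=a|\mathcal F_t)$. The process is therefore asymptotically reverse-mixing.

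On the other hand, the posterior of $(\alpha,\varphi)$ given $\mathcal F_t$ has a density. By the Riemann–Lebesgue lemma, $\mu(X_n=1|\mathcal F_t)\to1/2$ as $n\to\infty$. For irrational $\alpha$ we have $\limsup_np_n=3/4$. So, almost surely, the supremum of the forecast errors is at least $1/4$ for every $t$. By Lemma 1 there is no natural representation. ∎

**Proof of Corollary 3:** By the preceding proof, the pattern is $T(\alpha,\varphi)=(\alpha,\varphi+\alpha)$ on $[0,1/2]\times\mathbb R/\mathbb Z$. Since $h$ is monotone, the stated condition is equivalent to $\sum_k2^{-k}\log h(2^k)<\infty$. In this model $N(Z,n,\epsilon)=O(n)$, so Theorem 2(a) gives sufficiency.

For necessity, let $y$ be the indicator of $\{\cos2\pi\varphi>0\}$. If $\alpha$ were uniform on the whole circle, the $y_n$ would be pairwise independent fair bits. The symmetry $(\alpha,\varphi)\mapsto(-\alpha,-\varphi)$ preserves every $y_n$, so the same is true here. By Chebyshev's inequality, $\mathbb P(d(y_1^n,v)\le1/4)\le4/n$ for every word $v$. Therefore $\Phi_{y,1/8}(n)\ge\log(n/8)$, and Theorem 1 completes the proof. ∎
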